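\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathcal C}
\newcommand{\m}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bp}{\bar p}
\newcommand{\cB}{\overline B}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\claim}[1]{\smallskip\noindent\underline{Claim #1}.}

\title{AN IMPLICIT FUNCTION THEOREM FOR\\ NONLINEAR REGULARITY MODELS}
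\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-dimensional parametric system $f(p,x)\in\Gamma$ is studied under a single qualification condition: regularity with the functional modulus $\mu(\tau)=\kappa\tau^{1/s}$. The set $\Gamma$ is closed and semialgebraic, for instance a point or an orthant, while $f$ is an arbitrary mapping of class $\C^r$. No analyticity, definability or rank condition is imposed on $f$. We show that, when $r>s$, the modulus controls the length of solution paths. An iteration procedure produces an implicit function whose variation along every segment within distance $\rho$ of the reference parameter is $O(\mu(\rho))$. If the solutions are isolated, their number is uniformly bounded, and every continuous solution path is absolutely continuous with $\int_E|\dot x|\le C\mu(|E|)$. For metrically regular square systems, including variational inequalities and Karush--Kuhn--Tucker systems, the solutions are automatically isolated. The condition $r>s$ is sharp: for $r=s$, the solution path can be unique and nowhere rectifiable. An application to the absolute continuity of optimal values of smooth degenerate programs is given.
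\end{abstract}

\section{Introduction}

Metric regularity is the form in which the classical inverse and implicit function theorems are used in variational analysis; cf.\ \cite{DonRoc14,Iof00}. A mapping $F:\R^n\rightrightarrows\R^m$ is \emph{metrically regular} at $(\bx,\by)\in\gph F$ \emph{with functional modulus} $\mu$ if
\begin{equation}\label{MR}
d(x,F^{-1}(y))\le\mu(d(y,F(x)))\quad\mbox{for all }(x,y)\mbox{ near }(\bx,\by).
\end{equation}
When $\mu$ is linear, these inequalities can be added up. One cuts a path $y(t)$ into short pieces, solves the inclusions one after another, and obtains in the limit a solution path of finite length. For degenerate problems only a modulus $\mu(\tau)=\kappa\tau^{1/s}$ with $s>1$ may be available. Then $j$ steps cost $j\mu(1/j)$, which tends to infinity. Indeed, a H\"older continuous set-valued mapping on an interval need not have any continuous selection \cite{ChiGal98}. This leaves a basic question: does nonlinear regularity support an implicit \emph{function} theorem, or does it only estimate distances?

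The earlier work bearing on this question falls into three groups.

1) Criteria for nonlinear regularity and the resulting stability estimates; cf.\ \cite{BorZhu88,FraQui12,Iof13,KhaKruTha15,GfrKla16} and the recent perturbation and implicit multifunction theorems in \cite{Cuo23,Rou26,WanHu26}. Their conclusions are of the same kind as \eqref{MR}: they bound the distance to a solution set.

2) The structure of solution mappings when $\mu$ is linear. For variational inequalities over polyhedral sets, metric regularity forces local uniqueness \cite{DonRoc96}, and under strong regularity the solutions form finitely many Lipschitz trajectories \cite{DonKraRocVel13}. These results rest on linearization. The equation $z^2=y$ in the complex plane shows that both uniqueness and Lipschitz continuity are lost when $s>1$.

3) Roots of monic polynomials in one complex variable. After the work of Ghisi and Gobbino \cite{GhiGob13} on radicals, Parusi\'nski and Rainer proved that continuous roots are absolutely continuous along sufficiently smooth curves of coefficients, with the optimal Sobolev exponents \cite{ParRai18}, and that roots of bounded variation exist when there are several parameters \cite{ParRai20}. These are the closest predecessors of our results. Their proofs use the splitting of polynomials or formulas for the roots. The Malgrange preparation theorem reduces one smooth equation in one unknown to a polynomial near a zero of finite order. It does not apply in this way to systems as simple as $|x|^2x=y$ in $\R^2$, which is regular with $s=3$ but has infinite algebraic multiplicity.

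In this article, we answer the question for the parametric system
\begin{equation}\label{sys}
S(p):=\{x\in X\mid f(p,x)\in\Gamma\},\qquad \varphi(p,x):=d(f(p,x),\Gamma).
\end{equation}
Here $f$ is any mapping of class $\C^r$. The semialgebraic sets $X$ and $\Gamma$ only describe the format of the problem: equations, inequalities, complementarity or matrix constraints. We work in the regularity model of Khanh, Kruger and Thao \cite{KhaKruTha15}, who consider mappings $\mathcal F(x,\tau)$ of two variables and measure the residual by $\delta(p,\mathcal F,x):=\inf\{\tau>0\mid p\in\mathcal F(x,\tau)\}$. For $\mathcal F(x,\tau):=\{p\mid\varphi(p,x)\le\tau\}$, their regularity on a set $U\times P$ reads
\begin{equation}\label{reg}
d(x,S(p))\le\mu(\varphi(p,x))\quad\mbox{for all }x\in U,\ p\in P.
\end{equation}
A separate study of the power moduli $\mu(\tau)=\kappa\tau^{1/s}$ is among the problems listed in \cite[Section~6]{KhaKruTha15}. Assuming only \eqref{reg} with such a modulus and $r>s$, we proceed in three steps.

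1) We construct a selection of $S$ through a given solution, with variation $O(\mu(\rho))$ along every segment within distance $\rho$ of the reference parameter (Theorem~\ref{TA}). Jumps cannot be avoided in general.

2) If $p$ runs through an interval and the sets $S(p)$ are finite, we show that their cardinalities are bounded and that every continuous solution path satisfies
\begin{equation}\label{add}
\sum_i|x(t_i')-x(t_i)|\le C\mu\Big(\sum_i|t_i'-t_i|\Big)
\end{equation}
for all nonoverlapping intervals $[t_i,t_i']$ (Theorem~\ref{TC}). Thus the nonlinear estimates can be added up after all, with the sum \emph{inside} the modulus.

3) We prove that metrically regular square systems have isolated solutions (Theorem~\ref{TB}). This is a nonlinear counterpart of the uniqueness theorem of \cite{DonRoc96}. It makes step 2 applicable to variational inequalities and leads to an inverse mapping theorem (Theorem~\ref{TI}).

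The assumption $r>s$ is exact. For $r=s$, the unique solution path can have Hausdorff dimension $s$, the largest value compatible with \eqref{reg} (Example~\ref{snow}). This differs from the case of polynomial roots, where the borderline smoothness of the coefficients is admissible \cite{ParRai18}.

Step 1 is an iteration of the kind described by the induction theorems of Pt\'ak \cite{Pta76} and Khanh \cite{Kha86}; cf.\ \cite[Lemma~2.1]{KhaKruTha15}. It is run for all parameters at once, and we keep track of the algebraic complexity of the iterates. Two further ideas are borrowed. Replacing a smooth mapping by Taylor polynomials and counting connected components is Yomdin's method \cite{Yom83}. Absorbing growing constants by superlinear convergence is familiar from the Nash--Moser scheme \cite{Mos61}.

Section~\ref{S2} fixes the setting and collects the tools. Sections~\ref{S3}, \ref{S4} and \ref{S5} carry out the three steps. Section~\ref{S6} treats parametric optimization, and Section~\ref{S7} lists some remaining questions.

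We write $|\cdot|$ for the Euclidean norm, the Lebesgue measure and the length of a segment. Open and closed balls are $B(x,\rho)$ and $\cB(x,\rho)$. The Hausdorff distance is $d_H$, and distances to the empty set are infinite. $\Var(x;\Sigma)$ is the pointwise variation of a mapping $x$ along a segment $\Sigma$. If $r=k+\beta$ with $k\in\N$ and $0<\beta\le1$, then $\C^r$ is the class of mappings whose $k$th derivatives are locally H\"older with exponent $\beta$.

\section{Basic estimates}\label{S2}

\subsection{The model}
Except in the examples, $1<s<r=k+\beta$ and $\mu(\tau)=\kappa\tau^{1/s}$. The sets $X\subset\R^n$ and $\Gamma\subset\R^m$ are nonempty and semialgebraic, $X$ is compact and $\Gamma$ is closed. The mapping $f:\R^\ell\times\R^n\to\R^m$ is of class $\C^r$, and $T_z$ is its Taylor polynomial of degree $k$ at $z$. Only bounded sets of parameters will matter. After multiplying $f$ by a cut-off function, we therefore have a constant $A\ge1$ such that
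\begin{equation}\label{tay}
|f(z')-f(z)|\le A|z'-z|,\qquad |f(z')-T_z(z')|\le A|z'-z|^r\quad\mbox{for all }z,z'.
\end{equation}

\begin{definition}
Let $U\subset X$ and $P\subset\R^\ell$. System \eqref{sys} is regular on $U\times P$ with modulus $\mu$ if \eqref{reg} holds.
\end{definition}

In the proofs in Sections~\ref{S3} and \ref{S4}, we multiply $f$ and $\Gamma$ by $\kappa^s$, so that \eqref{reg} becomes
\begin{equation}\label{eb}
d(x,S(p))^s\le\varphi(p,x).
\end{equation}
In those proofs, $c$ and $C$ denote positive constants which may change from line to line and depend only on the \emph{data} $\ell,n,m,r,s,\kappa,A,X,\Gamma$.

\subsection{Definable families}
We apply tame geometry to the Taylor polynomials of $f$, never to $f$ or $S$. \emph{Definable} means definable in $\R_{\rm an}^{\R}$, a polynomially bounded o-minimal structure which contains the semialgebraic sets and all real power functions \cite{Mil94}. A \emph{definable family} consists of the fibres of one definable set or mapping over a finite-dimensional parameter. The following facts are used.

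\begin{enumerate}
\item[(F1)] The members of a definable family of sets have a bounded number of connected components. The members of a definable family of functions of one variable are $C^1$ and monotone between a bounded number of points. A point can be chosen in each nonempty member of a definable family as a definable function of the parameter. The same holds with ``semialgebraic'' in place of ``definable'' \cite{Dri98}.
\item[(F2)] (Preparation theorem \cite[Theorem~2.1]{DriSpe02}.) The domain of a definable function $u(w,t)$, $t\in\R$, is covered by finitely many definable sets, on each of which $u(w,t)=a(w)|t-\theta(w)|^\alpha e(w,t)$ with a constant $\alpha$ and $1/2\le e\le2$.
\item[(F3)] A subset of $\R^i$ given by a Boolean combination of sign conditions on $j$ polynomials of degree at most $D$ has at most $5^j(2D)^i$ connected components \cite{BasPolRoy05}.
\end{enumerate}

\begin{lemma}\label{Lint}
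For a uniformly bounded definable family of mappings $u:[0,1]\to\R^i$, there are $c,C>0$ with the following property. Each member is $C^1$ on some interval $J$ of length $c$, satisfies $|\dot u|\le C$ there, and each of its coordinates satisfies $\sup_J|\dot u_j|\le8\inf_J|\dot u_j|$.
\end{lemma}

\begin{proof}
Apply (F2) to the derivatives $\dot u_j$. Delete from $[0,1]$ the points where $u$ is not $C^1$, the points $\theta(w)$, and the boundary points of the fibres of the covering sets. By (F1), their number is bounded, so an interval of length bounded below remains. On it, each $\dot u_j$ is given by one formula from (F2). On a concentric interval $J$ of sufficiently small fixed length $c$, every factor $|t-\theta|^\alpha$ varies by a factor of at most $2$. This gives the last assertion. Finally, $\inf_J|\dot u_j|\le2\sup|u_j|/c$.
\end{proof}

The next lemma says that a large decrease of such a function cannot be spread over many small steps.

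\begin{lemma}\label{Lscale}
Let $\eta\in(0,1)$ and a definable family of positive functions on $(0,h_0]$ be given. There are $c_0\in(0,1)$ and $L\ge1/\eta$ with the following property. Suppose that $u\le\sigma\le5u$ for a member $u$ of the family, and that $\sigma(L^jh)<c_0\sigma(h)$ for some $h>0$ and $j\in\N$ with $L^jh\le h_0$. Then, for some $i\in\{0,\dots,j-1\}$,
\[
\sigma(L^ih)\ge c_0\sigma(h)\quad\mbox{and}\quad\sigma(L^{i+1}h)\le\eta\sigma(L^ih).
\]
\end{lemma}

\begin{proof}
Split each set in (F2) according to whether $t<|\theta|/2$, $t>2|\theta|$, or neither. Then $(0,h_0]$ is covered by $\nu$ sets. Each of them either lies in an interval $[b,4b]$, or carries an estimate $at^\alpha/C\le\sigma(t)\le Cat^\alpha$. Here $\nu$, $C\ge1$ and the finite set of exponents $\alpha$ depend only on the family. Put $\zeta:=\eta/(2C^2)$ and $c_0:=\zeta^\nu$.

Take the least admissible $j$. The first inequality then holds for all $i<j$. Suppose that the second one fails for all $i<j$. For each $l=0,\dots,\nu$, the first term of the sequence $\sigma(L^ih)/\sigma(h)$ not exceeding $\zeta^l$ lies in $(\eta\zeta^l,\zeta^l]$. For any two of these $\nu+1$ terms, the ratio of the larger to the smaller is between $2C^2$ and $1/(\eta c_0)$. Two of the corresponding points $L^ih$ belong to the same covering set. If $L>4$, this set is of the second kind. The lower bound for the ratio excludes $\alpha=0$. The upper bound excludes $\alpha\ne0$ as soon as $L^{|\alpha|}>C^2/(\eta c_0)$ for all nonzero exponents.
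\end{proof}

\begin{lemma}\label{Lcube}
Given $\eps>0$ and a definable family of subsets of the unit ball of $\R^m$, there is a $c>0$ such that each member of measure at least $\eps$ contains a cube of side $c$.
\end{lemma}

\begin{proof}
For a member $E_0$, put $E_i:=\{y\mid y+[0,c]e_i\subset E_{i-1}\}$, where $e_1,\dots,e_m$ is the standard basis. Treating $c$ as a parameter, we see from (F1) that every line meets these sets in at most $\nu$ intervals, with $\nu$ independent of $c$. Hence $|E_{i-1}\setminus E_i|\le2^{m-1}\nu c$, and $E_m\ne\emptyset$ for small $c$.
\end{proof}

\begin{lemma}\label{Llac}
For all $n,\nu\in\N$, there is an $N_1\ge2$ such that every finite subset of $\R^n$ with at least $N_1$ points contains a point $a$ and points $a_1,\dots,a_\nu\ne a$ with $|a_{i+1}-a|\le|a_i-a|/2$.
\end{lemma}

\begin{proof}
Split the set into a number of parts depending only on $n$, each having at most a quarter of its diameter. Keep the largest part and repeat. If $N_1$ is large, this gives sets $Z_1\supset\dots\supset Z_\nu$ with at least two points each. Choose $a\in Z_\nu$ and $a_i\in Z_i$ with $|a_i-a|\ge\frac12\operatorname{diam}Z_i$.
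\end{proof}

\section{Regularity at a point}\label{S3}

In this section, nothing is assumed about the size of the solution sets or about the set $P$.

\begin{theorem}\label{TA}
Let $\bp\in P$, $\bx\in S(\bp)$, and let $U$ be a neighbourhood of $\bx$ in $X$. Suppose that system \eqref{sys} is regular on $U\times P$ with modulus $\mu$. Then there are $\rho_0,C>0$ and a Borel mapping $x:\cB(\bp,\rho_0)\to X$ such that $x(\bp)=\bx$, $x(p)\in S(p)$ for all $p\in P\cap\cB(\bp,\rho_0)$, and
\begin{equation}\label{var}
\Var(x;\Sigma)\le C\mu(\rho)\quad\mbox{for all }\rho\le\rho_0\mbox{ and all segments }\Sigma\subset\cB(\bp,\rho).
\end{equation}
\end{theorem}

\begin{proof}
Choose $\theta\in(s/r,1)$ and $\gamma\in(1,\theta r/s)$. Given a $\rho>0$, put
\[
b_0:=(A\rho)^{1/s},\qquad b_{j+1}:=b_j^\gamma,\qquad h_j:=b_j^\theta\quad(j=0,1,\dots).
\]
We take $\rho$ so small that $b_0\le1/2$, $b_{j+1}\le b_j/2$ and $X\cap\cB(\bx,2b_0)\subset U$. Note that $b_j\le h_j$. For each $j$, partition $\R^{\ell+n}$ into a grid of half-open cubes of side $h_j$, called $j$-cubes.

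For a polynomial mapping $Q$ of degree at most $k$, $p\in\R^\ell$, $x\in X$ and $b>0$, let $\pi(Q,p,x,b)$ be a minimizer of $d(Q(p,\cdot),\Gamma)$ over $X\cap\cB(x,b)$. By (F1), $\pi$ can be chosen semialgebraic in all its arguments. For $p\in\cB(\bp,\rho)$, define
\begin{equation}\label{iter}
x_0(p):=\bx,\qquad x_{j+1}(p):=\pi(T_z,p,x_j(p),b_j),
\end{equation}
where $z$ is the centre of the $j$-cube containing $(p,x_j(p))$. The mappings $x_j$ are semialgebraic and $|x_{j+1}-x_j|\le b_j$. Hence they converge uniformly to a Borel mapping $x^\rho$ with $|x^\rho-\bx|\le2b_0$.

\claim1 \emph{If $\rho$ is small and $p\in P\cap\cB(\bp,\rho)$, then $d(x_j(p),S(p))\le b_j$ for all $j$. Hence $x^\rho(p)\in S(p)$.}

For $j=0$, this follows from $\varphi(p,\bx)\le A\rho$. Suppose it holds for $j$. Then $X\cap\cB(x_j(p),b_j)$ contains a point of the closed set $S(p)$, and $|f(p,\cdot)-T_z(p,\cdot)|\le Ch_j^r$ on this ball. The minimum in \eqref{iter} is therefore at most $Ch_j^r$, and $\varphi(p,x_{j+1}(p))\le2Ch_j^r$. By \eqref{eb},
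\[
d(x_{j+1}(p),S(p))\le(2C)^{1/s}b_j^{\theta r/s}\le b_{j+1},
\]
provided that $b_0$ is small.

\claim2 \emph{There is a constant $D$, depending only on the data, such that, for all $j$ and all segments $\Sigma\subset\cB(\bp,\rho)$,}
\begin{equation}\label{rec}
\Var(x_{j+1}-x_j;\Sigma)\le D^{j+1}b_j(1+V_j/h_j),\quad\mbox{where }V_j:=|\Sigma|+\Var(x_j;\Sigma).
\end{equation}

Parametrize $\Sigma$ affinely by $p(t)$, $t\in[0,1]$. The \emph{itinerary} of $t$ is the sequence $(K_0,\dots,K_j)$, where $K_i$ is the $i$-cube containing $(p(t),x_i(p(t)))$. We first count the itineraries. The mapping $t\mapsto(p(t),x_j(p(t)))$ has variation at most $V_j$. Its image is thus covered by at most $1+V_j/h_j$ sets of diameter at most $h_j$, and there are at most $2^{\ell+n}(1+V_j/h_j)$ possibilities for $K_j$. For $i<j$, we have $|x_i-x_j|\le2b_i\le2h_i$. So, given $K_j$, there are at most $6^{\ell+n}$ possibilities for each $K_i$. The number of itineraries is therefore at most $C^{j+1}(1+V_j/h_j)$.

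Fix an itinerary, a coordinate vector $e$ and a number $\lambda$. Consider the set of all tuples
\[
(t,x_0(p(t)),\dots,x_{j+1}(p(t)))
\]
for which $t$ has this itinerary and $u(t):=\langle e,x_{j+1}(p(t))-x_j(p(t))\rangle>\lambda$. The graph of $\pi$ is given by a fixed quantifier-free formula. Our set is described by $j+1$ copies of this formula, with constants substituted for $Q$ and $b$, and by at most $C(j+1)$ linear conditions. This description involves at most $C(j+1)$ variables and at most $C(j+1)$ polynomials, whose degrees do not depend on $j$. By (F3), the set has at most $C^{j+1}$ components, and so does its projection on the $t$-axis.

Summing over the itineraries, we find that each set $\{u>\lambda\}$ consists of at most $\nu:=C^{j+1}(1+V_j/h_j)$ intervals. Since $u=-b_j+\int_{-b_j}^{b_j}\mathbf 1_{\{u>\lambda\}}\,d\lambda$, the variation of $u$ is at most $4\nu b_j$. This proves \eqref{rec}.

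\claim3 \emph{$\Var(x^\rho;\Sigma)\le C\rho^{1/s}$ for all segments $\Sigma\subset\cB(\bp,\rho)$.}

By \eqref{rec}, $V_{j+1}\le(1+D^{j+1}b_j^{1-\theta})V_j+D^{j+1}b_j$. As $b_j=b_0^{\gamma^j}$ and $b_0\le1/2$,
\begin{equation}\label{sum}
\sum_{j=0}^\infty D^{j+1}b_j^{1-\theta}\le C\quad\mbox{and}\quad\sum_{j=0}^\infty D^{j+1}b_j\le Cb_0.
\end{equation}
Hence $V_j\le C(|\Sigma|+b_0)\le C\rho^{1/s}$ for all $j$. The claim follows because variation is lower semicontinuous under pointwise convergence.
\smallskip

Finally, fix a small $\rho_0$ and put $\rho_i:=2^{-i}\rho_0$ and $P_i:=\{p\mid\rho_{i+1}<|p-\bp|\le\rho_i\}$. Define
\[
x:=\bx+\sum_{i=0}^\infty(x^{\rho_i}-\bx)\mathbf 1_{P_i}.
\]
A segment meets $P_i$ in at most two intervals, so the $i$th term has variation at most $C\rho_i^{1/s}$ along it. If the segment lies in $\cB(\bp,\rho)$, only terms with $\rho_i<2\rho$ contribute. This gives \eqref{var}.
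\end{proof}

\begin{remark}
1. Estimate \eqref{var} contains the H\"older calmness estimate $|x(p)-\bx|\le C\mu(|p-\bp|)$. Applied to segments parallel to the axes, it shows that $x$ has bounded variation in the distributional sense.

2. Claim 1 alone is an instance of the induction theorem, which requires only $\sum b_j<\infty$. The variation is controlled by the stronger conditions \eqref{sum}. They hold because the steps decrease superlinearly, and this is where $r>s$ is used.
\end{remark}

Continuity cannot be added to the conclusion, even when there is only one parameter.

\begin{example}
Let $X=[-2,2]$, $P=[0,1]$, $\Gamma=\R_+$, $a(t)=e^{-1/t^2}$ and
\[
f(t,x)=a(t)^2\big((x-\sin(1/t))^2-a(t)^2\big),\qquad f(0,x)=0.
\]
Then $f\in C^\infty$ and $S(0)=X$. For $t>0$, the set $S(t)$ is obtained by deleting from $X$ the open interval of radius $a(t)$ about $\sin(1/t)$. In this interval, $\varphi(t,x)\ge a(t)^3d(x,S(t))\ge d(x,S(t))^4$. Thus the system is regular with $s=4$. A continuous function with $x(0)=0$ equals $\sin(1/t)$ for arbitrarily small $t>0$, and so it is not a selection of $S$.
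\end{example}

\section{Regularity on a set}\label{S4}

We now assume regularity on the whole of $X$ and consider systems with finitely many solutions.

\subsection{The number of solutions}

\begin{proposition}\label{PN}
There is an $N$, depending only on the data, with the following property. If system \eqref{sys} is regular on $X\times\{p\}$ with modulus $\mu$ and $S(p)$ is finite, then $S(p)$ has at most $N$ points.
\end{proposition}

\begin{proof}
For $a\in S(p)$, put
\[
Y_a:=\{x\in X\mid d(T_{(p,a)}(p,x),\Gamma)\le A|x-a|^r\},\qquad D_a:=\{|x-a|\mid x\in Y_a\}.
\]
By \eqref{tay} and \eqref{eb}, $S(p)\subset Y_a$, and $d(x,S(p))^s\le2A|x-a|^r$ for $x\in Y_a$. These sets belong to definable families, with $p$, $a$ and the Taylor coefficients as parameters. Hence $D_a$ has fewer than $\nu$ components, where $\nu$ depends only on the data. Take $N_1$ from Lemma~\ref{Llac}.

Suppose that $S(p)$ has at least $N_1$ points, and let $\Delta$ be the least diameter of an $N_1$-point subset. Apply Lemma~\ref{Llac} to a subset of this diameter. Two of the distances $|a_i-a|$ lie in the same component of $D_a$. Therefore $[R/2,R]\subset D_a$ for some $R\in(0,\Delta]$. By definable choice and Lemma~\ref{Lint}, there is a $C$-Lipschitz curve $\xi(\rho)\in Y_a$ with $|\xi(\rho)-a|=\rho$, defined on a subinterval of $[R/2,R]$ of length $cR$.

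Put $\eps:=(2AR^r)^{1/s}$. Since $r>s$, there is a $\Delta_0>0$, depending only on the data, such that $\Delta<\Delta_0$ implies $3N_1\eps\le cR$ and $(3CN_1+2)\eps<R$. In that case, take $N_1$ values of $\rho$ spaced $3\eps$ apart, and for each of them a point of $S(p)$ within $\eps$ of $\xi(\rho)$. These points are distinct and form a set of diameter less than $R\le\Delta$, which is impossible. Thus every set of diameter less than $\Delta_0$ contains fewer than $N_1$ solutions. It remains to cover $X$ by finitely many such sets.
\end{proof}

\subsection{Absolute continuity}

\begin{theorem}\label{TC}
Let $\ell=1$, $I=[0,1]$ and $q:=s/(s-1)$. Suppose that system \eqref{sys} is regular on $X\times I$ with modulus $\mu$ and that $S(t)$ is finite for each $t\in I$. Then there is a measurable function $M:I\to[0,\infty]$ satisfying
\begin{equation}\label{weak}
|\{M>\lambda\}|\le C\lambda^{-q}\quad\mbox{for all }\lambda>0,
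\end{equation}
with $C$ depending only on the data, such that
\begin{enumerate}
\item[\rm(i)] $d_H(S(t),S(t'))\le\int_t^{t'}M$ whenever $0\le t<t'\le1$;
\item[\rm(ii)] every point of $\gph S$ over $I$ lies on a continuous selection of $S$ defined on $I$;
\item[\rm(iii)] every continuous selection $x$ of $S$ on a subinterval of $I$ is absolutely continuous, and $|\dot x|\le M$ almost everywhere.
\end{enumerate}
In particular, $\int_E|\dot x|\le C\mu(|E|)$ for every measurable set $E$, and \eqref{add} holds.
\end{theorem}

The proof counts the places where $S$ moves much faster at one scale than at a larger one. Too many of them close together would produce a definable path with this behaviour at every point of an interval, contrary to Lemma~\ref{Lint}.

\begin{proof}
By \eqref{eb}, the sets $S(t)$ are nonempty, and by Proposition~\ref{PN}, they have at most $N$ points. Put
\[
\omega(t,h):=\max\{d_H(S(t'),S(t))\mid t'\in I,\ |t'-t|\le h\},\qquad\sigma(t,h):=1+\omega(t,h)/h.
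\]
By \eqref{tay} and \eqref{eb}, $d_H(S(t'),S(t))^s\le A|t'-t|$. Hence $\omega$ is continuous and
\begin{equation}\label{hol}
\omega(t,h)^s\le Ah.
\end{equation}

A \emph{model at $t\in I$} is a tuple $\m=(t;a_1,\dots,a_N;Q_1,\dots,Q_N)$, where $a_j\in X$ and the $Q_j:\R\times\R^n\to\R^m$ are polynomial mappings of degree at most $k$. We associate with it
\begin{align*}
Z_\m&:=\{a_1,\dots,a_N\},\\
\psi_\m(z)&:=\min_j\big\{d(Q_j(z),\Gamma)+A|z-(t,a_j)|^r\big\},\\
S_\m(t',\rho)&:=\{x\in X\mid\psi_\m(t',x)\le\rho^s\},\\
\omega_\m(h,\rho)&:=\sup\{d_H(S_\m(t',\rho),Z_\m)\mid t'\in I,\ |t'-t|\le h\}.
\end{align*}
The model is \emph{consistent} if $\psi_\m(t,\cdot)$ vanishes on $Z_\m$ and $d(x,Z_\m)^s\le\psi_\m(t,x)$ for all $x\in X$. All these notions are definable in $\m$.

The \emph{Taylor model} at $t$ is obtained by listing the points of $S(t)$, with repetitions if necessary, and taking $Q_j=T_{(t,a_j)}$. For this model,
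\[
\varphi(z)\le\psi_\m(z)\le\varphi(z)+2A\,d(z,\{t\}\times S(t))^r,
\]
so it is consistent. Every point of $S_\m(t',\rho)$ is within $\rho$ of $S(t')$. Moreover, $S(t')\subset S_\m(t',\rho)$ if $|t'-t|\le h$ and $2A(h+\omega(t,h))^r\le\rho^s$. Thus the Taylor model satisfies
\begin{equation}\label{app}
|\omega_\m(h,\rho)-\omega(t,h)|\le\rho\quad\mbox{whenever}\quad2A(h+\omega(t,h))^r\le\rho^s.
\end{equation}

\claim1 \emph{There are an $h_0>0$ and a definable family of positive functions, both depending only on the data, such that, for each $t\in I$, some member $u$ satisfies $u\le\sigma(t,\cdot)\le5u$ on $(0,h_0]$.}

For a model $\m$, put $u_\m(h):=h^{-1}\inf\{\rho\ge h\mid\omega_\m(h,\rho)\le2\rho\}$. This is finite because $X$ is bounded. Choose $h_0$ so that $2A(5\rho)^r\le\rho^s$ for $0<\rho\le h_0+(Ah_0)^{1/s}$. Let $\m$ be the Taylor model at $t$, let $h\le h_0$, and put $\rho_1:=h+\omega(t,h)=h\sigma(t,h)$. By \eqref{app}, $\omega_\m(h,\rho_1)\le2\rho_1$, so $u_\m(h)\le\sigma(t,h)$. If $h\le\rho\le\rho_1/5$, then $\omega(t,h)\ge4\rho$, and $\omega(t,h')=4\rho$ for some $h'\le h$. By \eqref{app}, $\omega_\m(h,\rho)\ge\omega_\m(h',\rho)\ge3\rho$. Hence $u_\m(h)\ge\sigma(t,h)/5$.
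\smallskip

Put $\eta:=1/(1000nN)$, and take $c_0$ and $L$ from Lemma~\ref{Lscale} for this family. A pair $(t,h)\in I\times(0,\infty)$ is called a \emph{peak} if $\omega:=\omega(t,h)$ satisfies
\begin{equation}\label{peak}
h\le\omega,\qquad2A(2L\omega)^r\le(\omega/4)^s,\qquad\omega(t,Lh)\le2\eta L\omega.
\end{equation}
Its \emph{strength} is $\omega^s/h$. By \eqref{hol}, the strength is at most $A$.

\claim2 \emph{There is a $\lambda_0$, depending only on the data, with the following property. If $\sigma(t,h')>\lambda\ge\lambda_0$, then there is a peak $(t,h)$ with $h\ge h'$ and $\omega(t,h)\ge c_0\lambda h/2$.}

By \eqref{hol}, $\sigma(t,\cdot)\le C$ on $[h_0/L,\infty)$. If $c_0\lambda_0>C$, then $h'<h_0/L$, and the largest $j$ with $L^jh'\le h_0$ satisfies $\sigma(t,L^jh')<c_0\sigma(t,h')$. Lemma~\ref{Lscale} gives an $h\ge h'$ with $\sigma(t,h)\ge c_0\lambda$ and $\sigma(t,Lh)\le\eta\sigma(t,h)$. If $c_0\lambda_0\ge2$, this yields $\omega\ge c_0\lambda h/2$ and the first and third conditions in \eqref{peak}. By \eqref{hol}, $\omega^{s-1}\le2A/(c_0\lambda)$. So the second condition also holds when $\lambda_0$ is large.

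\claim3 \emph{There are $\eps>0$, $\Lambda\ge1$ and $\nu\in\N$, depending only on the data, for which the following configuration does not exist: a number $v>0$, a point $t_0\in I$, and peaks $(t_i,h_i)$, $i=1,\dots,\nu$, of strength at least $v$, such that the distances $\Delta_i:=|t_i-t_0|$ satisfy}
\begin{equation}\label{conf}
\Delta_{i+1}\le\Delta_i/2,\qquad\Lambda h_i\le\Delta_i,\qquad\big(\Delta_i+d_H(S(t_i),S(t_0))\big)^r\le\eps v\Delta_i.
\end{equation}

Suppose that it exists. Let $(t_0;a_1^0,\dots,a_N^0;Q_1^0,\dots,Q_N^0)$ be the Taylor model at $t_0$, and put $R(t):=(\eps v|t-t_0|)^{1/r}$. Let $D$ be the set of all $t\in I$ with $0<|t-t_0|\le R(t)$ for which there exist a consistent model $\m$ at $t$, numbers $h,\rho>0$, and indices $\iota_1,\dots,\iota_N\in\{1,\dots,N\}$ such that
\begin{enumerate}
\item[(a)] $\Lambda h\le|t-t_0|$ and $vh\le(4\rho)^s$;
\item[(b)] $\omega_\m(h,\rho)\ge3\rho$ and $\omega_\m(Lh,\rho)\le9\eta L\rho$;
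\item[(c)] for each $j$, $|a_j-a^0_{\iota_j}|\le R(t)$, and $|Q_j-Q^0_{\iota_j}|\le(1+3^r)AR(t)^r$ on $\cB((t_0,a^0_{\iota_j}),R(t))$.
\end{enumerate}
Each $t_i$, $i\ge1$, belongs to $D$. To see this, use the Taylor model at $t_i$ with $h=h_i$ and $\rho=\omega(t_i,h_i)/4$. Then (a) is immediate, (b) follows from \eqref{app}, \eqref{peak} and $\eta L\ge1$, and (c) follows from \eqref{conf} and \eqref{tay}.

The set $D$ belongs to a single definable family whose parameters are the model at $t_0$ and the numbers $v$, $\eps$ and $\Lambda$. The constants obtained from this family are therefore independent of $v$, $\eps$ and $\Lambda$. Choose $\nu$ larger than the number of components of any member. Two of the points $t_i$ then lie in the same component of $D$. Hence, for some $\Delta>0$, the set $D$ contains the interval $J_0$ of all $t$ on one side of $t_0$ with $\Delta/2\le|t-t_0|\le\Delta$. Put $R:=(\eps v\Delta)^{1/r}$. Then $\Delta\le R$, and $R/2\le R(t)\le R$ on $J_0$.

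Choose the objects $\m(t)$, $h(t)$, $\rho(t)$, $\iota_j(t)$ in the definition of $D$ definably in $t$ and in the parameters. Write $a_j(t)$ and $Q_{j,t}$ for the entries of $\m(t)$. By (c), the following quantities are bounded on $J_0$ in terms of the data: the indices $\iota_j$, the vectors $(a_j(t)-a^0_{\iota_j})/R$, and the coefficients of the polynomials
\[
\zeta\mapsto R^{-r}(Q_{j,t}-Q^0_{\iota_j})\big((t_0,a^0_{\iota_j})+R\zeta\big).
\]
Rescale $J_0$ to $[0,1]$ and apply Lemma~\ref{Lint} to all these quantities together. We obtain an interval $J\subset J_0$ of length $c\Delta$ on which the indices are constant, $|\dot a_j|\le CR/\Delta$, and the coefficients have derivatives bounded by $C/\Delta$. In addition, the absolute value of each coordinate of each $\dot a_j$ varies on $J$ by a factor of at most $8$.

We compare the models at two points $t',t''\in J$. Fix $z$, let $j$ attain the minimum in $\psi_{\m(t')}(z)$, and put $\xi:=R+|z-(t',a_j(t'))|$. Then $\xi^r\le C(R^r+\psi_{\m(t')}(z))$. The point $(t,a_j(t))$ stays within $2R$ of $(t_0,a^0_{\iota_j})$ and moves with speed at most $CR/\Delta$. Since $k\le r$ and $R\le\xi$, both $Q_{j,t}(z)$ and $A|z-(t,a_j(t))|^r$ change by at most $C\xi^r|t''-t'|/\Delta$ as $t$ goes from $t'$ to $t''$. Therefore,
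\begin{equation}\label{cmp}
\psi_{\m(t'')}\le\psi_{\m(t')}+C_1\big(R^r+\psi_{\m(t')}\big)\frac{|t''-t'|}{\Delta},
\end{equation}
where $C_1$ depends only on the data.

We now fix $\Lambda:=2L\max\{1,1/c,C_1\}$ and $\eps:=(2\cdot4^sC_1L)^{-1}$. Let $t$ be the midpoint of $J$, $h=h(t)$ and $\rho=\rho(t)$. By (a), $[t-Lh,t+Lh]\subset J$. As $R^r=\eps v\Delta$, conditions (a) and \eqref{cmp} give, for $|t'-t|\le Lh$,
\[
\psi_{\m(t)}\le\tfrac32\psi_{\m(t')}+\tfrac12\rho^s\quad\mbox{and}\quad\psi_{\m(t')}\le\tfrac32\psi_{\m(t)}+\tfrac12\rho^s.
\]
The model $\m(t')$ is consistent. So the first inequality shows that $Z_{\m(t')}\subset S_{\m(t)}(t',\rho)$, and the second shows that each point of $S_{\m(t)}(t',\rho)$ is within $2\rho$ of $Z_{\m(t')}$. Put $\Omega(h'):=\max_{|t'-t|\le h'}d_H(Z_{\m(t')},Z_{\m(t)})$. By (b),
\begin{equation}\label{Om}
\Omega(h)\ge\rho\quad\mbox{and}\quad\Omega(Lh)\le11\eta L\rho.
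\end{equation}

Let $w$ be the largest absolute value of a coordinate of the vectors $\dot a_j(t)$. Then $\Omega(h)\le8nwh$. On $[t-Lh,t+Lh]$, the corresponding coordinate of $a_j$ sweeps an interval of length at least $Lhw/4$. This interval is covered by $N$ intervals of length $2\Omega(Lh)$. Hence
\[
\Omega(Lh)\ge\frac{Lhw}{8N}\ge\frac{L\,\Omega(h)}{64nN}.
\]
This contradicts \eqref{Om} and the choice of $\eta$.

\claim4 \emph{The function $M_0(t):=\sup_{0<h\le1}\sigma(t,h)$ satisfies \eqref{weak}.}

Fix an $h_*\in(0,1)$, and put
\[
M_*(t):=\max_{h_*\le h\le1}\sigma(t,h),\qquad r':=\frac r{r-1},\qquad\mathcal E:=\int_IM_*^{r'}.
\]
Then $1\le\mathcal E<\infty$ and $r'<q$. Let $\lambda\ge\lambda_0$. By Claim 2 and the Vitali covering lemma, there are finitely many peaks $(t_i,h_i)$ with $h_i\ge h_*$ and $\omega(t_i,h_i)\ge c_0\lambda h_i/2$, such that the intervals $[t_i-\Lambda h_i,t_i+\Lambda h_i]$ are disjoint and $|\{M_*>\lambda\}|\le10\Lambda\sum h_i$. Their strengths satisfy $v_i\ge(c_0\lambda/2)^sh_i^{s-1}$. Hence
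\begin{equation}\label{vit}
|\{M_*>\lambda\}|\le C\lambda^{-q}\sum_iv_i^{1/(s-1)}.
\end{equation}

If $t_i<t_j$, then $\Delta:=t_j-t_i\in[h_*,1]$, and $\Delta+d_H(S(t_i),S(t_j))\le2\Delta M_*(t)$ for each $t\in[t_i,t_j]$. Raising this to the power $r'$, averaging over $t$, and raising the result to the power $r-1$, we get
\begin{equation}\label{en}
\big(\Delta+d_H(S(t_i),S(t_j))\big)^r\le2^r\Delta\Big(\int_{t_i}^{t_j}M_*^{r'}\Big)^{r-1}.
\end{equation}
Given a $v\in(0,A]$, cut $I$ into at most $C\mathcal Ev^{-1/(r-1)}$ intervals, on each of which the integral of $M_*^{r'}$ is at most $(2^{-r}\eps v)^{1/(r-1)}$. Take $N_1$ from Lemma~\ref{Llac} for the real line and the number $\nu$ of Claim 3. If one of these intervals contained $N_1$ points $t_i$ with $v_i\ge v$, then the lemma, the disjointness of the Vitali intervals and \eqref{en} would produce a configuration \eqref{conf}. Consequently,
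\[
\#\{i\mid v_i\ge v\}\le C\mathcal Ev^{-1/(r-1)}.
\]
Since $1/(s-1)>1/(r-1)$, summation over the values $v=2^{-j}A$ gives $\sum v_i^{1/(s-1)}\le C\mathcal E$. By \eqref{vit},
\begin{equation}\label{abs}
|\{M_*>\lambda\}|\le C\mathcal E\lambda^{-q}.
\end{equation}
After increasing $C$, this holds for $0<\lambda<\lambda_0$ as well. Therefore,
\[
\mathcal E\le r'\int_0^\infty\lambda^{r'-1}\min\{1,C\mathcal E\lambda^{-q}\}\,d\lambda\le C\mathcal E^{r'/q}.
\]
As $r'<q$, it follows that $\mathcal E\le C$, independently of $h_*$. Letting $h_*\downarrow0$ in \eqref{abs} proves the claim.
\smallskip

Put $M:=2NM_0$. For each $\tau\in[t,t']$, we have $d_H(S(t),S(t'))\le2\omega(\tau,t'-t)\le2(t'-t)M_0(\tau)$. Averaging over $\tau$ gives (i). If $x$ is a continuous selection, then the connected set $x([t,t'])$ is covered by $N$ closed balls of radius $\omega(\tau,t'-t)$. Its diameter is thus at most $(t'-t)M(\tau)$, and averaging gives (iii).

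To prove (ii), start from the given point $(t_0,x_0)$. On a finite subset of $I$ containing $t_0$, choose nearest solutions successively in both directions. By (i), these points satisfy $|x(t')-x(t)|\le\int_t^{t'}M$. A diagonal argument gives such a selection on a dense subset of $I$ containing $t_0$. It extends by continuity, because $\gph S$ is closed. Finally, \eqref{weak} implies $\int_EM\le C|E|^{1-1/q}=C|E|^{1/s}$.
\end{proof}

\subsection{Sharpness}
The equation $x^s=t$, with an odd integer $s$, shows that the exponent in \eqref{weak} cannot be improved. The next example, modelled on Whitney's critical arc \cite{Whi35}, shows that Theorems~\ref{TA} and \ref{TC} both fail for $r=s$.

\begin{example}\label{snow}
Let $s>1$. By Assouad's theorem \cite{Ass83}, for some $n$ there is a curve $\gamma:[0,1]\to\R^n$ with
\[
c|t-t'|\le|\gamma(t)-\gamma(t')|^s\le C|t-t'|.
\]
Let $E$ be its image and $X$ a closed ball containing $E$. The function $\gamma(t)\mapsto t$ on $E$, with all derivatives prescribed to be zero, satisfies the assumptions of the Whitney extension theorem for the class $\C^s$. Let $\phi$ be an extension, and let $\tilde d$ be a regularized distance to $E$; see \cite[Chapter~VI]{Ste70} for both. Thus $\tilde d$ is comparable to $d(\cdot,E)$, and its derivatives of order $i$ are $O(d(\cdot,E)^{1-i})$. It follows that $\tilde d^s\in\C^s$. Put
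\[
f(t,x):=(\phi(x)-t,\ \tilde d(x)^s),\qquad\Gamma:=\{0\}.
\]
If $\gamma(t')$ is a point of $E$ nearest to $x\in X$, then $|\phi(x)-t'|\le Cd(x,E)^s$. Hence
\[
|x-\gamma(t)|^s\le C\big(d(x,E)^s+|t'-t|\big)\le C|f(t,x)|.
\]
So $f\in\C^s$, the system is regular on $X\times[0,1]$ with modulus $C\tau^{1/s}$, and $S(t)=\{\gamma(t)\}$. This path has Hausdorff dimension $s$ and infinite variation on every interval.
\end{example}

\section{Conventional setting}\label{S5}

Let $F=g+G$, where $g:\R^n\to\R^m$ is of class $\C^r$ and $G:\R^n\rightrightarrows\R^m$ has a closed semialgebraic graph. We call $F$ \emph{square} if $\dim\gph G\le m$. This covers systems of $n$ equations in $n$ unknowns. It also covers the normal cone mapping $G=N_K$ of a closed convex semialgebraic set $K$, because $(x,w)\mapsto x+w$ is a semialgebraic bijection of $\gph N_K$ onto $\R^n$. In particular, the Karush--Kuhn--Tucker systems of nonlinear and semidefinite programs with $\C^{r+1}$ data are square.

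\begin{theorem}\label{TB}
Suppose that $F$ is square and that the inequality in \eqref{MR} holds for all $(x,y)$ in a product $U_0\times V_0$ of open sets. Then, for each $y\in V_0$, all points of $F^{-1}(y)\cap U_0$ are isolated.
\end{theorem}

\begin{proof}
Suppose that $a\in U_0$ is a nonisolated point of $F^{-1}(y_0)$, where $y_0\in V_0$. Let $T$ be the Taylor polynomial of $g$ at $a$, so that $|g(x)-T(x)|\le A|x-a|^r$ on $B(a,1)$ for some $A$. The mapping $H:=T+G$ has a semialgebraic graph of dimension at most $m$. Hence there is a $\nu$ such that $H^{-1}(y)$ has fewer than $\nu$ points for almost all $y$.

The definable set $Y:=\{x\in B(a,1)\mid d(y_0,H(x))\le A|x-a|^r\}$ contains $F^{-1}(y_0)\cap B(a,1)$. The set of distances $\{|x-a|\mid x\in Y\}$ therefore accumulates at $0$, and by (F1) it contains an interval $(0,R_0)$. By regularity,
\[
d(x,F^{-1}(y_0))\le\mu(2A|x-a|^r)=o(|x-a|)\quad\mbox{as }x\to a,\ x\in Y.
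\]
Thus, for every small $R>0$, there are points $x_1,\dots,x_\nu\in F^{-1}(y_0)$ with $\big||x_i-a|-4iR\big|<R$. The balls $B_i:=B(x_i,R)$ are disjoint.

Put $\rho:=(R/\kappa)^s$. By regularity, $B(y_0,\rho)\subset F(B_i)$ for each $i$. Hence every point of $B(y_0,\rho)$ is within $CR^r$ of $H(B_i)$, with $C$ independent of $R$. On the other hand, almost no point belongs to all the sets $H(B_i)$. So one of the sets $B(y_0,\rho)\setminus H(B_i)$ has measure at least $|B(y_0,\rho)|/\nu$. By Lemma~\ref{Lcube}, it contains a cube of side $c\rho$, with $c$ independent of $R$. Considering the centre of this cube, we get $c(R/\kappa)^s\le2CR^r$. This is false for small $R$.
\end{proof}

We can now state the inverse mapping theorem for nonlinear metric regularity.

\begin{theorem}\label{TI}
Suppose that $F=g+G$ is metrically regular at $(\bx,\by)\in\gph F$ with modulus $\mu(\tau)=\kappa\tau^{1/s}$, where $1<s<r$.
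\begin{enumerate}
\item[\rm(i)] The mapping $F^{-1}$ has a Borel selection $x$ near $\by$ such that $x(\by)=\bx$ and $\Var(x;\Sigma)\le C\mu(\rho)$ for all small $\rho$ and all segments $\Sigma\subset\cB(\by,\rho)$.
\end{enumerate}
If $F$ is square, then there are a closed ball $X$ centred at $\bx$ and a closed cube $V$ centred at $\by$ such that $S(y):=F^{-1}(y)\cap X$ has the following properties.
\begin{enumerate}
\item[\rm(ii)] The sets $S(y)$, $y\in V$, are nonempty and have a bounded number of points.
\item[\rm(iii)] For every path $y:[0,1]\to V$ of class $\C^r$, the mapping $S\circ y$ satisfies the conclusions of Theorem~\ref{TC}.
\item[\rm(iv)] Every continuous selection of $S$ on an open subset of $V$ has a weak gradient which belongs to weak $L^{s/(s-1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $f(y,x):=(x,y-g(x))$ and $\Gamma:=\gph G$. For $(x,y)$ near $(\bx,\by)$, the residual $\tau:=\varphi(y,x)$ is small. If $(x',w)$ is a point of $\Gamma$ nearest to $f(y,x)$, then $|x-x'|\le\tau$ and $d(y,F(x'))\le|y-g(x')-w|\le C\tau$. Therefore,
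\begin{equation}\label{red}
d(x,F^{-1}(y))\le\tau+\mu(C\tau)\le C\varphi(y,x)^{1/s}.
\end{equation}
For such $(x,y)$, the points of $F^{-1}(y)$ nearest to $x$ lie in $\cB(\bx,1)$. Theorem~\ref{TA}, with this ball as $X$, gives (i).

Let $F$ be square. By Theorem~\ref{TB}, $F^{-1}(\by)\cap\cB(\bx,3\rho)=\{\bx\}$ for a small $\rho>0$. Put $X:=\cB(\bx,\rho)$. If $V$ is small and $y\in V$, then $F^{-1}(y)\cap\cB(\bx,3\rho)$ is nonempty by regularity, and it is contained in $X$ because $\gph F$ is closed. Hence $d(x,F^{-1}(y))=d(x,S(y))$ for $x\in X$. By \eqref{red}, the system is regular on $X\times V$. The compact sets $S(y)$ are finite by Theorem~\ref{TB}. Now (ii) follows from Proposition~\ref{PN}, and (iii) follows from Theorem~\ref{TC} applied to $f(y(t),x)$.

For (iv), apply (iii) to the segments crossing $V$ parallel to its edges. The data, and hence the constant in \eqref{weak}, can be taken the same for all of them. The selection is thus absolutely continuous on lines, and Fubini's theorem gives the estimate for its partial derivatives.
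\end{proof}

Neither the smoothness of $g$ nor the power form of $\mu$ can be dropped, even for homeomorphisms in the plane.

\begin{example}\label{plane}
Let $F(x_1,x_2):=(x_1,\chi(x_2)-a(x_1))$, where $\chi$ is odd and increasing. Let $a\ge0$ be a sum of disjoint rescaled copies of a smooth bump, accumulating at $0$, the $i$th of which has width $w_i$ and height $\chi(1/i)$. The second coordinate of $F^{-1}(t,0)$ is $\chi^{-1}(a(t))$. Its variation near $0$ is infinite because $\sum1/i=\infty$.

1. If $\chi(x)=|x|^s\sgn x$ and $w_i=i^{-s/r}$ with $1<r<s$, then $F\in\C^r$ and $F$ is metrically regular at the origin with modulus $C\tau^{1/s}$.

2. If $\chi(x)=e^{-1/|x|}\sgn x$ and $w_i=i^{-2}$, then $F\in C^\infty$ and $F$ is metrically regular at the origin with modulus $C/\log(1/\tau)$.
\end{example}

\section{Parametric optimization}\label{S6}

Uniform monotonicity of power type is a standard sufficient condition for the H\"older continuity of solutions to variational inequalities. For smooth data, it gives more.

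\begin{corollary}
Let $K\subset\R^n$ be nonempty, compact, convex and semialgebraic. Let $g\in\C^r$ and, for some $c>0$,
\[
\langle g(t,x)-g(t,x'),x-x'\rangle\ge c|x-x'|^{s+1}\quad\mbox{for all }x,x'\in K,\ t\in[0,1].
\]
Then the unique solution $x(t)$ of $0\in g(t,x)+N_K(x)$ is absolutely continuous and satisfies \eqref{add}.
\end{corollary}

\begin{proof}
If $w\in N_K(x')$, then monotonicity gives $c|x'-x(t)|^s\le|g(t,x')+w|$. Put $X:=K$, $f(t,x):=(x,-g(t,x))$ and $\Gamma:=\gph N_K$. The residual is bounded on $[0,1]\times K$, so the argument for \eqref{red} shows that the system is regular on $K\times[0,1]$. Theorem~\ref{TC} applies.
\end{proof}

Our last result allows arbitrary feasible sets and nonunique minimizers. Under linear regularity, the optimal value is Lipschitz. Under \eqref{reg}, the usual argument gives only H\"older continuity.

\begin{theorem}\label{TV}
Let $\ell=1$ and $r>(n+1)s$. Suppose that system \eqref{sys} is regular on $X\times[0,1]$ with modulus $\mu$, and let $f_0$ be a real function of class $\C^r$. Then
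\[
\vartheta(t):=\min\{f_0(t,x)\mid x\in X,\ f(t,x)\in\Gamma\}
\]
is absolutely continuous on $[0,1]$.
\end{theorem}

\begin{proof}
We may assume that \eqref{tay} also holds for $f_0$ and its Taylor polynomials $T^0_z$. For $z\in[0,1]\times X$, put $e_z(t,x):=A|(t,x)-z|^r$ and
\[
u_z(t):=\min_{x\in X}\Big\{T^0_z(t,x)+e_z(t,x)+A\mu\big(d(T_z(t,x),\Gamma)+e_z(t,x)\big)\Big\}.
\]
These functions are continuous and belong to one definable family. By \eqref{reg}, the expression in braces is at least $f_0(t,x)+Ad(x,S(t))\ge\vartheta(t)$. If $x$ is a minimizer at $t$ and $|z-(t,x)|\le h\le1$, then $u_z(t)\le\vartheta(t)+Ch^{r/s}$.

Take an $h$-net of $[0,1]\times X$ with $\nu\le Ch^{-n-1}$ points. Denote the corresponding functions by $u_1,\dots,u_\nu$ and their minimum by $\vartheta_h$. Then $0\le\vartheta_h-\vartheta\le Ch^{r/s}$. Consider the least index attaining the minimum, as a function of $t$. Any two indices alternate a bounded number of times, because each set $\{u_i\le u_j\}$ has a bounded number of components. The successive indices thus form a Davenport--Schinzel sequence of bounded order on $\nu$ symbols. Such a sequence has length $O(\nu\log(2\nu))$; see \cite{ShaAga95}.

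It follows that $[0,1]$ splits into at most $Ch^{-n-1}\log(2/h)$ intervals, on each of which $\vartheta_{h/2}-\vartheta_h$ is a difference of two members of the family. By (F1), this continuous function is absolutely continuous, with variation at most $Ch^{r/s-n-1}\log(2/h)$. These bounds are summable over $h=2^{-j}$. Hence the absolutely continuous functions $\vartheta_{2^{-j}}$ converge to $\vartheta$ in $W^{1,1}$.
\end{proof}

\begin{remark}
For $C^\infty$ data, regularity with any power modulus is thus enough to recover the optimal value by integrating its derivative. By Example~\ref{plane}.2, a logarithmic modulus is not enough: minimize $x$ subject to $\chi(x)=a(t)$.
\end{remark}

\section{Concluding remarks}\label{S7}

A power modulus of regularity, combined with more derivatives than its order, controls the length of solution paths and, for square systems, the number of solutions. Finite dimension is essential. The mapping $x\mapsto x^3$ of $C[0,1]$ is polynomial and metrically regular with $s=3$. Yet the solutions of $x(\xi)^3=t-\xi$ for two parameters $t,t'\in[0,1]$ are at least $|t-t'|^{1/3}$ apart.

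The following questions are not settled here.

1) For an integer $s$, Example~\ref{snow} is of class $C^{s-1,1}$, while the theorems require H\"older continuous derivatives of order $s$. Which modulus of continuity of these derivatives suffices?

2) Example~\ref{snow} concerns regularity on a set. For Theorem~\ref{TI}, which assumes full metric regularity, Example~\ref{plane} excludes only $r<s$. The case $r=s$ is not treated.

3) When the solution sets are infinite, can the selection in Theorem~\ref{TA} be chosen so that the absolutely continuous part of its derivative satisfies \eqref{weak}?

4) We do not know whether the smoothness required in Theorem~\ref{TV} must grow with the dimension.

\end{document}
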